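# Disk Trispectrum: A Complete Rotation Invariant for Every Binary Image of Finite Perimeter

Claude

*Autonomous unpublished manuscript*

## Abstract

The disk bispectrum determines an image up to rotation when enough of its disk harmonic coefficients are nonzero. For general real-valued images, no invariant polynomials of a fixed degree can replace this hypothesis. We show that binary images need no such hypothesis. Every binary image of finite perimeter is determined up to rotation, among all square-integrable images, by its invariants of order at most four. The order is optimal: an explicit continuous family of connected silhouettes shares one full disk bispectrum. For arbitrary closed or open silhouettes, order six suffices. Both results rest on a finite theorem, that order $2\nu+2$ determines binary signals on any finite abelian group with $\nu$ generators. Its cyclic case proves Pebody's conjecture that every binary necklace is determined by its patterns of at most four beads. As a consequence, at a fixed small accuracy and a fixed large perimeter bound, rotational multi-reference alignment of binary images has worst-case sample complexity $\Theta(\sigma^8)$ at noise level $\sigma\ge1$.

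## 1 Introduction

Products of Fourier coefficients whose frequencies sum to zero do not change when a signal is shifted. Two factors give the power spectrum, three the bispectrum, and four the trispectrum. Such a descriptor should be *complete*, so that different shapes are never confused. It should also have *low order*, because estimating an invariant of order $\ell$ at noise level $\sigma$ takes about $\sigma^{2\ell}$ observations.

For rotations of images, Myers Lantow and Miolane [1] prove that a linear-size part of the disk bispectrum [2] determines a bandlimited image. Their inversion divides by the coefficients $a_{n,1}$, which they assume to be nonzero. Some assumption is unavoidable. If the only positive angular frequencies of an image are $n$ and $n+1$, their relative phase first appears at order $2n+1$.

Many images of interest are binary, such as segmentation masks, machined parts, and the cell silhouettes used in [1]. Their coefficients can vanish in intricate patterns, even when the shape has no rotational symmetry. We ask whether one fixed order determines all of them.

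**Contributions.**

- **Completeness at order four (main result).** The disk trispectrum determines every binary image of finite perimeter up to rotation (Th. 1). The full disk bispectrum does not (Prop. 2).
- **The necklace conjecture.** Order four determines every binary signal on $\mathbb Z_L$, for every $L$ (Th. 2). On a polar grid, an image-dependent selection of linear size suffices and can be inverted (Cor. 1).
- **Rough boundaries.** Order six determines every closed or open subset of the disk, up to rotation and null sets (Th. 3).
- **Multi-reference alignment.** Over binary images of bounded perimeter, the optimal dependence of the sample size on the noise is $\sigma^8$ (Th. 4).

## 2 Background

**Disk harmonics.** We measure angles in $\mathbb T=\mathbb R/\mathbb Z$ and write $e(t)=e^{2\pi it}$. The disk harmonics
$$\psi_{n,k}(r,\theta)=c_{nk}J_{|n|}(\lambda_{nk}r)\,e(n\theta),\qquad n\in\mathbb Z,\ k\ge1,$$
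form an orthonormal basis of $L^2(\mathbb D)$. A real image $f$ has coefficients $a_{n,k}$ with $a_{-n,k}=\overline{a_{n,k}}$. The rotation $R_\phi$ multiplies $a_{n,k}$ by $e(n\phi)$. We impose no bandlimit, and we identify images that agree almost everywhere. An image is *binary* if its values lie in $\{0,1\}$.

**Disk polyspectra.** Let $B_\ell(f)$ be the list of all products
$$a_{n_1,k_1}\cdots a_{n_j,k_j},\qquad 1\le j\le\ell,\quad n_1+\dots+n_j=0 .$$
Thus $B_3$ is the full disk bispectrum together with the lower orders. We call $B_4$ the *disk trispectrum*. For an image with several channels, $k$ also indexes the channel.

**Necklaces.** The same definition applies to a family of functions on a finite abelian group $G$. The frequencies then lie in $\widehat G$, and $k$ indexes the family. A binary function on $\mathbb Z_L$ is a *necklace*. Knowing $B_\ell$ is equivalent to knowing its *$\ell$-deck*, which records how often each pattern of at most $\ell$ black beads occurs.

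## 3 Related Works

| Signals | Restriction | Sufficient order |
|---|---|---|
| Bandlimited real images [1] | $a_{n,1}\ne0$ | 3 |
| Necklaces of odd length [3, 5] | none | 4 |
| Necklaces of any length [3, 4] | none | 6 |
| Necklaces of any length (Th. 2) | none | **4** |
| Binary images (Th. 1) | finite perimeter | **4** |
| Binary images (Th. 3) | closed or open | **6** |

**Table 1: Binary signals need no assumption on which coefficients vanish.**

**Finite groups.** Grünbaum and Moore [3] and Pebody [4] proved that order six determines every necklace. Order four suffices for odd length, and Pebody [5] conjectured that it suffices for even length too. To our knowledge this conjecture has remained open. Order three fails for every even length $L\ge12$ [6]. Bounds on general finite abelian groups appear in [4, 7].

We use the Galois symmetry of the spectrum from [3, 4] and the universal ambient group from additive combinatorics [8]. The new steps are that order four keeps a signal binary on that larger group, and a parity argument at the prime 2.

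**Continuous domains.** On the line, compactly supported functions are determined by their triple correlation [9]. Sets on the line are studied further in [10]. The argument for compact support uses analyticity of the Fourier transform and does not extend to rotations. Lenz and Moody [11] obtain finite orders for pure point systems, assuming that a bounded sumset of the spectrum fills the frequency group. We make no such assumption.

**Multi-reference alignment.** At high noise, sample complexity is governed by the first order that identifies the signal [12, 13]. For real bandlimited signals, the worst-case exponent of $\sigma$ grows linearly with the bandlimit [12].

## 4 Theory: Completeness and Inversion of the Disk Trispectrum

Proofs of the theorems are in Appendices A–D. We first reduce completeness to a property of the set of frequencies.

**Definition 1 (Rigid spectrum).** Let $S$ be a subset of an abelian group with $0\in S=-S$. An *$\ell$-character* is a map $\chi:S\to U(1)$ such that $\chi(0)=1$ and
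$$s_1+\dots+s_\ell=0\quad\Longrightarrow\quad\chi(s_1)\cdots\chi(s_\ell)=1 .$$
The set $S$ is *$\ell$-rigid* if every $\ell$-character is the restriction of a character of the group.

Shorter relations are included, by padding with zeros. The *spectrum* of an image consists of $0$ and all $n$ such that $a_{n,k}\neq0$ for some $k$. The spectrum of a family of functions on a group is the union of $\{0\}$ and their Fourier supports.

**Proposition 1 (Rigidity gives completeness).** *Let $\ell\ge2$, and let $f$ have an $\ell$-rigid spectrum $S$. Every real $g\in L^2(\mathbb D)$ with $B_\ell(g)=B_\ell(f)$ is a rotation of $f$. The same holds for translations of families on finite abelian groups.*

*Proof.* Write $a_n=(a_{n,k})_k$. Order one gives $a_0$, and order two gives each rank-one operator $a_na_n^*$. Hence $a_n(g)=0$ off $S$, and $a_n(g)=\chi(n)a_n(f)$ on $S$, with $|\chi|=1$ and $\chi(0)=1$. The remaining products show that $\chi$ is an $\ell$-character. Therefore $\chi(n)=e(n\phi)$ for some $\phi$, and $g=R_\phi f$. The finite case is identical. ∎

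**Theorem 1 (Complete invariance).** *Let $f$ be the indicator of a subset of $\mathbb D$ of finite perimeter. Its spectrum is 4-rigid. Hence, for every real $g\in L^2(\mathbb D)$,*
$$B_4(g)=B_4(f)\iff g=R_\phi f\ \text{ for some }\phi .$$
*The same holds for images with several such channels.*

This covers every polygon and every union of pixels. Rigidity depends only on the spectrum, so the conclusion also holds after any smoothing that multiplies each $a_{n,k}$ by a nonzero factor and keeps the image real.

**Proposition 2 (Order three is not enough).** *Let $E_\phi$ be the union of the annulus $0.4\le r\le0.6$ with*

- *five inner teeth, $0.2\le r\le0.4$ and $\theta\in[0,\frac1{15}]+\frac15\mathbb Z$;*
- *three outer teeth, $0.6\le r\le0.8$ and $\theta\in\phi+[0,\frac1{15}]+\frac13\mathbb Z$.*

*Then $B_3(1_{E_\phi})$ does not depend on $\phi$, but $E_\phi$ is a rotation of $E_0$ only when $15\phi\in\mathbb Z$.*

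*Proof.* The nonzero frequencies of the inner teeth are $5\mathbb Z\setminus15\mathbb Z$. Those of the outer teeth are $3\mathbb Z\setminus15\mathbb Z$. Changing $\phi$ multiplies the outer coefficients by $e(-n\phi)$ and leaves the others fixed.

A zero-sum list of at most three frequencies that contains both kinds has exactly one frequency of some kind. Reducing modulo 3 or 5 shows that this is impossible. So all products of order at most three are independent of $\phi$.

A rotation that matches the inner teeth lies in $\frac15\mathbb Z$. It can match the outer teeth only if $\phi\in\frac15\mathbb Z+\frac13\mathbb Z$. ∎

The trispectrum detects the missing angle through the relation $5+10=3+12$.

### 4.1 Binary Signals on Finite Grids

**Theorem 2 (Finite groups).** *Let $G$ be a finite abelian group generated by $\nu\ge1$ elements. The spectrum of any family of binary functions on $G$ is $(2\nu+2)$-rigid. In particular, every necklace is determined up to rotation by its 4-deck.*

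For $\nu=2$, order six determines every binary $L\times L$ image up to cyclic translation.

The proof moves the signal to a larger group in which only its short frequency relations are imposed. The identity $\mathbb E(f^2-f)^2=0$ has degree four, so the signal is still binary there. Its arithmetic then forces the larger group to collapse. Theorem 1 follows because a finite union of arcs has a spectrum that is periodic apart from finitely many frequencies.

**Corollary 1 (Selection and inversion).** *Let $f$ be a binary array on a polar grid with $L$ angles and $m$ cells. At most $m+3L$ entries of $B_4(f)$ determine $f$ among all real arrays, up to cyclic rotation. The selection depends only on which ring Fourier coefficients of $f$ vanish. Inversion amounts to solving at most $3L$ integer linear equations modulo 1.*

### 4.2 Silhouettes with Rough Boundaries

**Theorem 3 (Closed and open sets).** *Let $f$ be the indicator of a closed or open subset of $\mathbb D$. Its spectrum is 6-rigid. Hence $B_6(f)$ determines $f$ up to rotation among all real images in $L^2(\mathbb D)$.*

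The boundary may be fractal or have positive area. The proof replaces periodicity by two weaker facts: the spectrum has positive upper density, and it has no gaps along irrational rotations. The second fact is a several-variable relative of Szegő's theorem on finitely valued sequences; see [14].

## 5 Multi-Reference Alignment

We observe $y_i=R_{\phi_i}f+\sigma W_i$ for $i=1,\dots,N$. The $\phi_i$ are uniform rotations, the $W_i$ are standard white noises on $\mathbb D$, and all are independent. Let $\mathcal B_P$ be the class of binary images of perimeter at most $P$. Write $d(f,g)=\min_\phi\|R_\phi f-g\|_2$.

**Theorem 4 (Sample complexity).** *Let $\sigma\ge1$.*

1. *For all $P,\varepsilon>0$ there is a constant $C(P,\varepsilon)$ with the following property. If $N\ge C(P,\varepsilon)\sigma^8$, some estimator satisfies $d(\hat f,f)\le\varepsilon$ with probability at least $0.9$ for every $f\in\mathcal B_P$. It uses a finite selection from $B_4$ that depends only on $P$ and $\varepsilon$.*
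2. *There are constants $P_0,\varepsilon_0,c>0$ such that no estimator has this guarantee when $P\ge P_0$, $\varepsilon\le\varepsilon_0$ and $N\le c\sigma^8$.*

## 6 Conclusion

For binary images of finite perimeter, one order beyond the bispectrum removes every nonvanishing hypothesis. That extra order is necessary, and it sets the worst-case cost of alignment under noise.

**Limitations.** For closed and open sets, we show only that the optimal order lies between four and six. We do not know whether a fixed order suffices for all measurable sets. The constant and the finite selection in Theorem 4 come from compactness and are not explicit. Corollary 1 concerns exact data and makes no claim about conditioning.

## References

[1] A. Myers Lantow and N. Miolane. Selective disk bispectrum: a complete and rotation invariant image descriptor. arXiv:2511.19706.

[2] Z. Zhao and A. Singer. Rotationally invariant image representation for viewing direction classification in cryo-EM. *J. Struct. Biol.*, 2014.

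[3] F. A. Grünbaum and C. C. Moore. The use of higher-order invariants in the determination of generalized Patterson cyclotomic sets. *Acta Cryst. A*, 1995.

[4] L. Pebody. The reconstructibility of finite abelian groups. *Combin. Probab. Comput.*, 2004.

[5] L. Pebody. Reconstructing odd necklaces. *Combin. Probab. Comput.*, 2007.

[6] T. Keleti and M. N. Kolountzakis. On the determination of sets by their triple correlation in finite cyclic groups. *Online J. Anal. Comb.*, 2006.

[7] A. Agulnick and T. Busick-Warner. Higher-order autocorrelations on finite abelian groups. arXiv:2604.13310.

[8] T. Tao and V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.

[9] J. I. Yellott and G. J. Iverson. Uniqueness properties of higher-order autocorrelation functions. *J. Opt. Soc. Am. A*, 1992.

[10] P. Jaming and M. N. Kolountzakis. Reconstruction of functions from their triple correlations. *New York J. Math.*, 2003.

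[11] D. Lenz and R. V. Moody. Extinctions and correlations for uniformly discrete point processes with pure point dynamical spectra. *Comm. Math. Phys.*, 2009.

[12] A. S. Bandeira, J. Niles-Weed and P. Rigollet. Optimal rates of estimation for multi-reference alignment. *Math. Stat. Learn.*, 2020.

[13] A. S. Bandeira, B. Blum-Smith, J. Kileel, J. Niles-Weed, A. Perry and A. S. Wein. Estimation under group actions: recovering orbits from invariants. *Appl. Comput. Harmon. Anal.*, 2023.

[14] A. Borichev, M. Sodin and B. Weiss. Spectra of stationary processes on $\mathbb Z$. In *50 Years with Hardy Spaces*, Birkhäuser, 2018.

[15] C. Lech. A note on recurring series. *Ark. Mat.*, 1953.

[16] L. Ambrosio, N. Fusco and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press, 2000.

[17] E. Følner. Generalization of a theorem of Bogolioùboff to topological abelian groups. *Math. Scand.*, 1954.

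## A Proofs for Theorems on Finite Grids

### Proof of Theorem 2

Let $S\subset\widehat G$ be the spectrum, and put $\ell=2\nu+2$. Let $\Lambda$ be the abelian group with one generator $[s]$ for each $s\in S$, subject to
$$[s_1]+\dots+[s_j]=0\quad\text{whenever } j\le\ell \text{ and } s_1+\dots+s_j=0 .$$
We prove that the natural map $\Lambda\to\widehat G$ is injective. This suffices: an $\ell$-character defines a character of $\Lambda$, and characters of a subgroup of $\widehat G$ extend to $\widehat G$.

**Step 1: a larger finite group.** Suppose the kernel is nonzero. It is finitely generated, so it has a subgroup of prime index $p$. Let $\Gamma$ be the quotient of $\Lambda$ by this subgroup. Then $\Gamma$ is finite, and the induced map $\pi:\Gamma\to\widehat G$ has a kernel of order $p$.

Let $\tilde s$ be the image of $[s]$. The set $\tilde S=\{\tilde s:s\in S\}$ is symmetric, contains $0$, and generates $\Gamma$. For $j\le\ell$,
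$$s_1+\dots+s_j=0\iff\tilde s_1+\dots+\tilde s_j=0. \tag{1}$$
In particular, no nonzero element of $\ker\pi$ is a sum of $\ell$ elements of $\tilde S$. We will contradict this.

**Step 2: the signals stay binary.** For each $f$ in the family, define a real function on $\widehat\Gamma$ by
$$F(x)=\sum_{s\in S}\hat f(s)\,\tilde s(x).$$
Expanding powers and using (1) gives $\mathbb EF^j=\mathbb Ef^j$ for $j\le4$. Hence $\mathbb E(F^2-F)^2=0$, so $F$ is binary. The functions $F$ have spectrum $\tilde S$.

**Step 3: Galois symmetry.** Write $\Gamma=A\times Q$, where $A$ is the Sylow $p$-subgroup. It contains $\ker\pi$. The quotient $A/\ker\pi$ embeds in $\widehat G$, so
$$w:=\dim_{\mathbb F_p}A/pA\le\nu+1 .$$
We use the standard fact that elements spanning $A/pA$ generate $A$.

Each $F$ is rational-valued. So $\hat F(u\gamma)$ is a Galois conjugate of $\hat F(\gamma)$ whenever $u$ is prime to $|\Gamma|$. By the Chinese remainder theorem,
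$$(a,b)\in\tilde S,\quad p\nmid u\quad\Longrightarrow\quad(ua,b)\in\tilde S. \tag{2}$$

Let $A_S$ be the projection of $\tilde S$ to $A$. It generates $A$. Put
$$D=\{a-a':\ (a,b),(a',b)\in\tilde S\text{ for some }b\in Q\}.$$
Then $0\in D$ and $D\times\{0\}\subset\tilde S+\tilde S$. Since $2w\le\ell$, it remains to show that every element of $A$ is a sum of $w$ elements of $D$.

**Step 4: odd $p$.** Every integer is a difference of two integers prime to $p$. By (2), $D$ contains all multiples of each $a\in A_S$. Choosing $w$ elements of $A_S$ that span $A/pA$ finishes this case.

**Step 5: $p=2$.** Now (2) shows that $D$ contains all even multiples of elements of $A_S$, and all odd multiples of its own elements.

We claim that $D$ generates $A$. Let $t\in\widehat A$ annihilate $D$. On $\widehat A\times\widehat Q$, write
$$F(x,y)=\sum_{b\in Q}F_b(x)\,b(y),\qquad F_b(x)=\sum_{a\in A}\hat F(a,b)\,a(x).$$
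For fixed $b$, all $a$ with $(a,b)\in\tilde S$ have the same value $a(t)$. This value is $\pm1$, because $2a\in D$. Hence $F_b(x+t)=\epsilon_bF_b(x)$ for a sign $\epsilon_b$, and
$$|Q|\,\big(F(x,y)-F(x+t,y)\big)=2\sum_{b:\ \epsilon_b=-1}|Q|F_b(x)\,b(y).$$
Each $|Q|F_b(x)=\sum_{y'}F(x,y')\overline{b(y')}$ is an algebraic integer. The left side is therefore an even integer. Since $|Q|$ is odd and $F$ is binary, it is zero.

Thus every $F$ is invariant under $t$. So $t$ annihilates $A_S$, and $t=0$. This proves the claim.

Choose $d_1,\dots,d_w\in D$ forming a basis of $A/2A$. Given $\omega\in A$, renumber them so that $\omega\equiv d_1+\dots+d_j\pmod{2A}$, where $j=0$ is allowed. Complete $d_1,\dots,d_j$ to a basis of $A/2A$ with elements $a_{j+1},\dots,a_w\in A_S$. These $w$ elements generate $A$, so their doubles generate $2A$. For suitable integers $c_i$,
$$\omega=\sum_{i\le j}(1+2c_i)\,d_i+\sum_{i>j}2c_i\,a_i .$$
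All $w$ summands lie in $D$. ∎

### Proof of Corollary 1

Let $\hat f_k(n)$ be the $n$-th Fourier coefficient of ring $k$. For each nonzero $n\in S$, choose a ring $k(n)$ with $z_n:=\hat f_{k(n)}(n)\ne0$. For every ring $k$, select

- $\hat f_k(0)$;
- $\hat f_k(n)\overline{z_n}$ for each nonzero $n\in S$;
- $|\hat f_k(n)|^2$ for each $n\notin S$.

These $m$ entries determine the array except for the phases of the $z_n$.

By the preceding proof, relations of length at most four generate the lattice $\{c\in\mathbb Z^S:\sum_nc_nn=0\text{ in }\mathbb Z_L\}$. This lattice has full rank. Choose $|S|$ linearly independent short relations. By Hadamard's inequality, their span has index at most $4^{|S|}$ in $\mathbb Z^S$. Adding a short relation outside the current span at least halves the index. So at most $3|S|\le3L$ short relations generate the lattice.

Select the corresponding products of the $z_n$, with the convention $z_0=1$. Their arguments give linear equations modulo 1 for the unknown phases. Two solutions differ by a map on $S$ that respects every relation. Such a map extends to a character of $\mathbb Z_L$, so every solution gives a cyclic rotation of $f$. ∎

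## B Proof for Images of Finite Perimeter

We use the following form of the Skolem–Mahler–Lech theorem [15].

**(SML)** *Let $z_1,\dots,z_t$ be nonzero complex numbers such that no $z_i/z_j$ with $i\ne j$ is a root of unity. If the complex numbers $c_i$ are not all zero, then $\sum_ic_iz_i^n=0$ for only finitely many $n\in\mathbb Z$.*

**From the disk to the circle.** Write $f_r(\theta)=f(r,\theta)$. The radial functions are complete at each angular frequency. So $n\neq0$ belongs to the spectrum of $f$ exactly when $\hat f_r(n)\ne0$ for a set of radii of positive measure. After discarding a null set of radii, the family $(f_r)$ has the same spectrum as $f$, and discarding further null sets does not change it.

If $f$ has finite perimeter, almost every $f_r$ has bounded variation, by the slicing theorem for BV functions in polar coordinates [16, §3.11]. It is then the indicator of a finite union of arcs. It suffices to prove 4-rigidity for families of such indicators, which also covers several channels.

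For a function $f$ on $\mathbb T$ and $a\in\mathbb Z_q$, put
$$f^{a,q}(x)=\frac1q\sum_{j=0}^{q-1}e(-aj/q)\,f(x+j/q). \tag{3}$$
This is the part of the Fourier series of $f$ with frequencies $n\equiv a\pmod q$.

**Lemma 1.** *If $S$ is the spectrum of a family of measurable binary functions on $\mathbb T$, then $S\bmod q$ is 4-rigid in $\mathbb Z_q$ for every $q$.*

*Proof.* The necklace $j\mapsto f(x+j/q)$ has Fourier coefficients $f^{a,q}(x)$. For each $f$, discard the null set of $x$ at which some almost everywhere vanishing $f^{a,q}$ is nonzero. The remaining necklaces form a family with spectrum $S\bmod q$. Apply Theorem 2. ∎

### Proof of Theorem 1

First let the family be finite, with spectrum $S\ne\{0\}$. If $f$ has jumps $\epsilon_i=\pm1$ at the points $x_i$, then
$$2\pi in\,\hat f(n)=\sum_i\epsilon_i\,e(-nx_i).$$
Choose $q$ so that all rational differences of jump points lie in $q^{-1}\mathbb Z$. Substitute $n=a+qj$, and collect terms with the same base $e(-qx_i)$. No ratio of distinct bases is a root of unity. By (SML), each residue class modulo $q$ either misses $S\setminus\{0\}$ or lies in $S$ apart from finitely many integers.

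Let $\chi$ be a 4-character on $S$. For $h\in q\mathbb Z$, choose $s$ with $s,s+h\in S$, and set
$$\lambda(h)=\chi(s+h)/\chi(s).$$
A four-term relation shows that this does not depend on $s$. For $h,h'\in q\mathbb Z$ we can find $s$ with $s,\ s+h,\ s+h+h'\in S$. So $\lambda$ is a character of $q\mathbb Z$, say $\lambda(h)=e(h\phi)$. After division by $e(n\phi)$, the map $\chi$ depends only on $n\bmod q$.

The resulting map on $S\bmod q$ is a 4-character. Indeed, take a four-term relation modulo $q$, and represent its zero residues by $0$. If it has any nonzero residue, it has at least two. These have representatives of arbitrarily large absolute value whose sum is exactly zero, and such representatives lie in $S$. Lemma 1 now shows that $\chi$ is the restriction of a character.

For an infinite family, each finite subfamily gives a nonempty closed set of $\phi\in\mathbb T$ such that $\chi(n)=e(n\phi)$ on its spectrum. These sets have the finite intersection property, so one $\phi$ works for all. Proposition 1 completes the proof. ∎

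## C Proofs for Silhouettes with Rough Boundaries

Densities of sets of integers are taken along the intervals $[-R,R]$. The first lemma is classical.

**Lemma 2.** *If $u\in L^2(\mathbb T)$ is nonconstant but is constant on an arc, its Fourier support has positive upper density.*

*Proof.* After subtracting a constant and translating, $u$ is supported in $[-a,a]$ with $a<1/2$. The nonzero entire function $U(z)=\int_{-a}^au(x)e(-zx)\,dx$ satisfies $|U(z)|\le Ce^{2\pi a|\operatorname{Im}z|}$. If $n(t)$ counts its zeros in $|z|\le t$, Jensen's formula gives
$$\int_1^R\frac{n(t)}t\,dt\le4aR+O(\log R).$$
A Fourier support of density zero would make the left side at least $(2-o(1))R$, a contradiction. ∎

The next proof follows the classical determinant method behind the Pólya–Carlson theorem.

**Lemma 3.** *Let $u:\mathbb T\to\mathbb Z[e(1/q)]$ be measurable and nonconstant, with finitely many values. Let $\alpha\in\mathbb T^d$ be such that $j\cdot\alpha$ is irrational for every nonzero $j\in\mathbb Z^d$. Then $\{n\alpha:\hat u(n)\ne0\}$ is dense in $\mathbb T^d$.*

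*Proof.* Suppose the closure $K$ of this set misses a closed ball $U$. Choose a smooth function $\beta$ on $\mathbb T^d$ that equals $1$ on $K$ and vanishes near $U$. For finitely supported $v:\mathbb Z^d\to\mathbb C$, put
$$T_vu(x)=\sum_jv_j\,u(x+j\cdot\alpha),\qquad V(\theta)=\sum_jv_j\,e(j\cdot\theta).$$
On the Fourier support of $u$, the operator $T_v$ acts by the multiplier $V(n\alpha)=(V\beta)(n\alpha)$. Expanding $V\beta$ in its Fourier series gives
$$\|T_vu\|_\infty\le\|u\|_\infty\sum_j|\widehat{V\beta}(j)|\le C\|V\beta\|_{C^d}. \tag{4}$$

Fix a real $\rho\in C_c^\infty((0,2)^d)$ with $\sum_{k\in\mathbb Z^d}\rho(y+k)^2=1$. Let $J=\{0,\dots,2L-1\}^d$ and $M=|J|$. The vectors
$$v^\xi_j=L^{-d/2}\rho(j/L)\,e(-j\cdot\xi),\qquad\xi\in U\cap(L^{-1}\mathbb Z^d/\mathbb Z^d),$$
are orthonormal in $\mathbb C^J$. For large $L$ there are at least $\eta M$ of them, with $\eta>0$ fixed.

By Poisson summation, their trigonometric polynomials are $L^{d/2}\sum_k\hat\rho(L(k+\xi-\theta))$. On the support of $\beta$, these and their derivatives up to order $d$ decay faster than every power of $L$. So (4) gives, for every $t>0$,
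$$\|T_{v^\xi}u\|_\infty\le C_tL^{-t}. \tag{5}$$

Suppose the $M$ translates $u(\cdot+j\cdot\alpha)$, $j\in J$, are linearly independent. Then we can choose $M$ points $x_i$, outside the null set where the bounds (5) fail, such that $X=(u(x_i+j\cdot\alpha))_{i,j}$ is invertible.

The determinant of $X$ is a nonzero algebraic integer. It has at most $q$ conjugates, each of modulus at most $(CM)^M$. Their product has modulus at least 1, so $|\det X|\ge(CM)^{-qM}$.

On the other hand, complete the $v^\xi$ to an orthonormal basis. Hadamard's inequality and (5) give, for large $L$,
$$|\det X|\le(CM)^M(C_tL^{-t})^{\eta M}.$$
The two bounds are incompatible when $t\eta>d(q+1)$ and $L$ is large.

Hence $T_vu=0$ for some $v\ne0$. Every $n$ in the Fourier support of $u$ then satisfies $\sum_jv_j\,e(j\cdot\alpha)^n=0$. By (SML), $u$ is a trigonometric polynomial. As it has finitely many values, it is constant, a contradiction. ∎

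### Proof of Theorem 3

Every circular slice of a closed or open set has nowhere dense boundary in $\mathbb T$. As in Appendix B, consider a family of indicators of such slices, with spectrum $S\ne\{0\}$. Let $\chi$ be a 6-character on $S$.

Let $\mathbb B$ be the Bohr compactification of $\mathbb Z$. It is a compact group in which $\mathbb Z$ is equidistributed, and its characters are the extensions of the maps $n\mapsto e(n\phi)$. Let $\pi$ be its projection onto the profinite integers $\varprojlim\mathbb Z_q$, and let $\mathbb B_0=\ker\pi$.

Let $K$ be the closure of $S\setminus\{0\}$ in $\mathbb B$. Call a point of $\mathbb B$ *heavy* if each of its neighborhoods meets $S$ in a set of positive upper density. The heavy points form a closed subset of $K$.

**Step 1: $K$ is a union of cosets of $\mathbb B_0$, each containing a heavy point.** Fix $c\in K$ and $q\ge1$, and let $a$ be the residue of $c$ modulo $q$. This class meets $S\setminus\{0\}$. So $u=qf^{a,q}$ is nonconstant for some $f$ in the family. By (3), $u$ has finitely many values in $\mathbb Z[e(1/q)]$. It is also constant on an arc, since it is locally constant outside a finite union of nowhere dense closed sets.

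Any finitely many elements of $\mathbb T$ lie in a group $\langle1/q,\alpha_1,\dots,\alpha_d\rangle$ with $\alpha$ as in Lemma 3. Hence, for $t\in\mathbb B_0$, every neighborhood of $c+t$ contains a set
$$\{n\in\mathbb Z:\ n\equiv a\ (\mathrm{mod}\ q),\ n\alpha\in U\},$$
where $U$ is nonempty and open, and $a$ is the residue of $c$. We may take $d\ge1$. By Lemma 3 this set contains a nonzero element of $S$. Therefore $c+t\in K$.

By Lemma 2, the compact set of points of $\mathbb B$ congruent to $c$ modulo $q$ meets $S$ with positive upper density. It contains a heavy point, since otherwise finitely many neighborhoods meeting $S$ with density zero would cover it. Taking $q=j!$ and using compactness gives a heavy point in $c+\mathbb B_0$.

**Step 2: almost all approximate relations are respected.** We adapt Følner's argument on difference sets [17]. Choose intervals $[-R_i,R_i]$ along which $S$ has a density $\delta>0$ and the following averages over $n$ converge for every $h$:
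$$\gamma(h)=\lim_i\operatorname{avg}\,1_S(n+h)1_S(n),\qquad
\gamma_\chi(h)=\lim_i\operatorname{avg}\,(\chi1_S)(n+h)\overline{(\chi1_S)(n)} .$$
If $h=s-s'$ with $s,s'\in S$, four-term relations give $\gamma_\chi(h)=\gamma(h)\chi(s)/\chi(s')$. Otherwise both sequences vanish at $h$. In all cases $|\gamma_\chi|=\gamma$.

Both sequences are positive definite, so they are Fourier transforms of positive measures. Let $\gamma^{\rm at}$ and $\gamma_\chi^{\rm at}$ be the transforms of the atomic parts. These extend continuously to $\mathbb B$. By Wiener's lemma, the remainders tend to zero in density.

It follows that the continuous function $\big||\gamma_\chi^{\rm at}|-|\gamma^{\rm at}|\big|$ has mean zero, so it vanishes. In particular $\gamma_\chi^{\rm at}(0)=\gamma^{\rm at}(0)$, as both are nonnegative. This value is at least $\delta^2$, because Cauchy–Schwarz bounds every Fejér average of $\gamma$ below by $\delta^2$.

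So for each $\varepsilon>0$ there are a neighborhood $W$ of $0$ in $\mathbb B$ and a set $Z\subset\mathbb Z$ of density zero such that, for integers $h\in W\setminus Z$,
$$\gamma(h)>0\quad\text{and}\quad|\gamma_\chi(h)/\gamma(h)-1|<\varepsilon .$$
Each such $h$ lies in $S-S$. Since $\chi$ respects six-term relations, for $s_1,\dots,s_4\in S$ we obtain
$$s_1+\dots+s_4\in W\setminus Z\quad\Longrightarrow\quad|\chi(s_1)\cdots\chi(s_4)-1|<\varepsilon. \tag{6}$$

**Step 3: $\chi$ extends continuously to $K\cup\{0\}$.** Fix a heavy point $c_0$ and a symmetric neighborhood $W'$ of $0$ with $W'+W'+W'\subset W$. Let $s,s'\in S$ satisfy $s-s'\in W'$.

Pick $b'\in S\cap(c_0+W')$. This set has positive upper density, so it contains $b$ such that neither $b-b'$ nor $s-s'+b-b'$ lies in $Z$. Applying (6) to both sums gives $|\chi(s)-\chi(s')|<2\varepsilon$. So $\chi$ is uniformly continuous and extends.

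The extension satisfies, for $c_1,\dots,c_4\in K\cup\{0\}$,
$$c_1+\dots+c_4=0\ \text{ with $c_1$ heavy}\quad\Longrightarrow\quad\chi(c_1)\cdots\chi(c_4)=1. \tag{7}$$
To see this, approximate $c_2,c_3,c_4$ by elements of $S$. Then approximate $c_1$ by an element of $S$ for which the sum avoids $Z$, and apply (6).

**Step 4: removing a rotation.** For $c\in K$ and $t\in\mathbb B_0$, apply (7) to $c_0+(c+t)-c-(c_0+t)=0$. This gives
$$\chi(c+t)=\lambda(t)\chi(c),\qquad\lambda(t):=\chi(c_0+t)/\chi(c_0).$$
Hence $\lambda$ is a continuous character of $\mathbb B_0$. Extend it to $\mathbb B$, and divide $\chi$ by the extension. Now $\chi$ descends to a continuous function on the compact set $\Sigma=\pi(K)\cup\{0\}$.

This function is a 4-character on $\Sigma$. Indeed, a relation with a nonzero term has at least two. By Step 1, we can lift one of them to a heavy point and choose the lift of the other so that the lifted sum is zero. Then (7) applies.

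**Step 5: passing to a finite modulus.** The set $\Sigma$ has positive Haar measure, because $S$ has positive upper density. So it fills more than two thirds of some coset of an open subgroup $H$. For any $h,h'\in H$ there is then a point $c$ with $c,\ c+h,\ c+h+h'\in\Sigma$.

As in Appendix B, the formula $h\mapsto\chi(c+h)/\chi(c)$ defines a character of $H$ that does not depend on the choice of $c$. It is continuous, because $\chi$ is uniformly continuous. A continuous character of a profinite group has open kernel. Thus $\chi$ depends only on the residue modulo some $q$, and it takes finitely many values.

There is a multiple $q'$ of $q$ such that $\chi$ respects every four-term congruence modulo $q'$ in $S$. Otherwise, take a violating quadruple modulo $j!$ for each large $j$. A limit point in $\Sigma^4$ would be a violated exact relation, contradicting Step 4.

So $\chi$ descends to a 4-character on $S\bmod q'$. By Lemma 1 it is the restriction of a character. Proposition 1 completes the proof. ∎

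## D Proof for Multi-Reference Alignment

**Upper bound.** The class $\mathcal B_P$ is compact in $L^2$, by BV compactness [16]. So is the set of pairs $(f,g)\in\mathcal B_P^2$ with $d(f,g)\ge\varepsilon$. By Theorem 1, some entry of $B_4$ separates each such pair. Compactness gives finitely many entries $b_1,\dots,b_M$ and a number $\delta>0$ such that, on $\mathcal B_P$,
$$d(f,g)\ge\varepsilon\quad\Longrightarrow\quad\max_j|b_j(f)-b_j(g)|>2\delta .$$

For each observation $y$, draw an independent white noise $W'$. Evaluate $b_j$ on $y+i\sigma W'$, extending each coefficient functional complex-linearly. The law of $W+iW'$ is invariant under multiplication by unit complex numbers. So every term of positive degree in the noise has mean zero. The result is an unbiased estimate of $b_j(f)$ with variance $O(\sigma^8)$.

By Chebyshev's inequality, $O(M\sigma^8/\delta^2)$ observations estimate all $M$ entries to within $\delta$ with probability at least $0.9$. Output any $\hat f\in\mathcal B_P$ that matches the estimates to within $\delta$. On this event, $d(\hat f,f)<\varepsilon$.

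**Lower bound.** We use moment matching, as in [12, 13]. Let $f$ and $g$ be the indicators of $E_0$ and $E_{1/30}$ from Proposition 2. Let $P_0$ bound their perimeters, and put $\varepsilon_0=d(f,g)/3>0$.

Relative to white noise, $y/\sigma$ has density
$$L_f(W)=\mathbb E_\phi\exp\!\big(\langle R_\phi f,W\rangle/\sigma-\|f\|^2/2\sigma^2\big).$$
Its $j$-th Wiener chaos component has $L^2$ norm at most $(\|f\|/\sigma)^j/\sqrt{j!}$. That component is determined by $\mathbb E_\phi(R_\phi f)^{\otimes j}$, and hence by $B_j(f)$. So the components of $L_f$ and $L_g$ agree for $j\le3$.

Gaussian hypercontractivity bounds the $L^4$ norm on the $j$-th chaos by $3^{j/2}$ times the $L^2$ norm. Therefore $\|L_f-L_g\|_4=O(\sigma^{-4})$. Jensen's inequality in $\phi$ gives $\|1/L_f\|_2=O(1)$. Hence
$$\mathbb E\big(\sqrt{L_f}-\sqrt{L_g}\big)^2\le\mathbb E\frac{(L_f-L_g)^2}{L_f}\le\|L_f-L_g\|_4^2\,\|1/L_f\|_2=O(\sigma^{-8}).$$

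Squared Hellinger distance is subadditive over independent observations. For $N\le c\sigma^8$ with $c$ small, the two joint laws are therefore within $1/2$ in total variation. An estimator accurate to $\varepsilon_0$ with probability $0.9$ under both laws would force their distance to be at least $0.8$. ∎
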